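\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\J}{\mathcal{J}}

\title{Dynamic Persuasion with Bayesian Receivers:\\ Coarse Scores as a Substitute for Commitment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A long-run sender reports on quality to short-run receivers, and a platform
keeps an exponentially weighted score of her honesty that misses undetected
lies. Arcaklioglu and Eksin analyze this score when receivers read it by a fixed
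rule. We determine what it achieves in equilibrium, when receivers are Bayesian,
observe neither the history nor the date, and assign probability
$\varepsilon>0$ to an always-honest sender. If the exact score is displayed, a
patient sender cannot improve on committing to always or never lie. If the score
is rounded down to a grade and occasionally understated, she earns her
commitment value in \emph{every} equilibrium, up to an error that vanishes with
the grade width, the understatement probability and $\varepsilon$. The score's
memory must be long relative to the number of grades, but the required length
depends neither on $\varepsilon$ nor on the receivers' preferences. We then
treat problems with many actions or continuous quality. Given unbiased feedback,
an honest type whose claims hold strictly, and a memory that is long relative to
$\varepsilon$, finitely many such scores give a patient sender approximately the
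Bayesian persuasion value in every equilibrium.
\end{abstract}

\section{Introduction}

The theory of Bayesian persuasion \cite{kg} describes what a sender can achieve
if she is bound by a reporting rule. Few senders are so bound. Many have a
rating instead, and a basic question is whether a rating can do the work of
commitment.

Consider a dealer who lists used goods on a platform. She may disclose a defect
and lose the sale, or conceal it and risk being found out. The platform averages
disclosures and detected concealments into a score, with more weight on recent
ones. Arcaklioglu and Eksin \cite{ae} introduce this model and show that, when
the score moves slowly and buyers take it at face value, the dealer should hold
it at a single level. They also consider buyers who apply a fixed correction for
undetected lies, and find that for their demand curve the score is then not
worth managing. They are explicit that they make no equilibrium claim.

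Equilibrium raises two difficulties. First, a buyer who knows the dealer's
policy can read the current report's reliability from the score. Under a
threshold policy, a score just above the threshold announces that defects are
being concealed. Second, hiding this information permits good equilibria
\cite{bq} but does not remove bad ones. If buyers distrust a rating, the dealer
has no reason to earn it, or to behave well when she holds it.

We show that a simple display of the same score overcomes both difficulties. The
platform rounds the score down to a grade, and with small probability shows a
lower grade at random. If buyers think it at all possible that the dealer is
always honest, then with a long enough memory and a patient enough dealer, every
equilibrium gives her nearly her commitment value. The rule to which she is in
effect committed typically involves lying at an interior rate, although no type
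is programmed to follow it.

For example, take the default parameters of \cite{ae}, with prior and detection
probability $0.3$, and let all buyers have tolerance $1$. The best level to hold
against face-value buyers yields $0.8$ sales per period. Bayesian buyers who see
the exact score allow at most $0.3$ in the patient limit. With a fine graded
display and a rare honest type, every equilibrium yields about $0.6$, the value
of \cite{kg}.

\subsection{Related Work}

\paragraph{Persuasion without commitment.} The closest work is by Best and
Quigley \cite{bq}. They show that complete public records generally do not
replace commitment, and that coarse summaries can support the persuasion outcome
as an equilibrium. The idea that coarsening helps is theirs; see also
\cite{ekmekci,bt} for ratings that sustain a good equilibrium in trust games.
Recent results on partial commitment \cite{jain,zl} also construct particular
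equilibria. Our conclusions hold in all equilibria. In \cite{jp} a calibration
test yields the persuasion value, with a receiver who by assumption believes
forecasts that pass and an exogenous penalty for failing. Our receivers
optimize, and there are no penalties.

\paragraph{Reputation with complete records.} Fudenberg and Levine \cite{fl}
bound payoffs in all equilibria, given a type that plays approximately the
desired strategy; \cite{mps} studies such types in persuasion. Under imperfect
monitoring these reputations eventually disappear \cite{cms}. In \cite{fgp} an
honest type alone secures the pure Stackelberg payoff, provided it makes every
announcement with positive probability. Our random understatement serves a
similar purpose. We obtain the mixed commitment value, with a bound that
persists after every history.

\paragraph{Reputation with limited memory.} Liu and Skrzypacz \cite{ls} obtain a
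reputation bound for stationary equilibria under perfect monitoring, when the
record is long relative to the prior on the commitment type. Pei \cite{pei}
removes the dependence on the prior, for supermodular payoffs and the pure
action that the commitment type plays. We follow these papers in assuming that
receivers do not observe the date. Our first setting is submodular, since the
gain from lying rises with trust. Moreover, detection may be rare and the target
action is mixed. The memory we require there is nevertheless independent of the
prior.

\paragraph{Methods.} We start from the shadow-price identity of \cite{ae} and
use it as in the value-loss arguments of turnpike theory \cite{mckenzie}. That
exponential averages of binary outcomes are calibrated against smooth tests is
due to Mannor, Shamma and Arslan \cite{msa}. The potential argument in
Lemma~\ref{lem:cert} is of this kind; see also \cite{kp}.
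Remark~\ref{rem:why} explains why such arguments do not give our main theorem.

\subsection{Contributions}

\begin{itemize}
\item \emph{The exact score.} With the exact score displayed, no equilibrium
improves on the two corner commitments by more than $O(1-\delta)$, where
$\delta$ is the discount factor (Proposition~\ref{prop:exact}).

\item \emph{Incentives imply calibration.} Against any demand that depends on
the grade and permits some trade, a near-optimal sender with a slow enough score
is almost as honest at each grade as that grade indicates
(Theorem~\ref{thm:calib}).

\item \emph{Commitment in every equilibrium.} With grades of width $1/m$ and a
memory of order at least $m^3$, every equilibrium gives a patient sender nearly
her commitment value, however rare the honest type. We also bound beliefs,
lying rates and continuation values (Theorem~\ref{thm:main}). With a rich set of
types, plain rounding suffices (Corollary~\ref{cor:plain}).

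\item \emph{General persuasion problems.} We extend the payoff conclusion to
finitely many actions and to continuous quality, with state-dependent sender
payoffs (Theorem~\ref{thm:general}). This uses several scores, each updated only
when it is pivotal. It requires unbiased feedback and an honest type whose
claims hold strictly, and the memory now depends on the prior of that type.
\end{itemize}

Section~\ref{sec:model} presents the model, Section~\ref{sec:analysis} analyzes
it, and Section~\ref{sec:general} treats general problems. Existence of
equilibrium is proved in the Appendix.

\section{General Model}\label{sec:model}

In each period $t=0,1,\dots$ the sender observes an i.i.d.\ state
$s_t\in\{l,h\}$, with $\Prob(s_t=h)=p\in(0,1)$, and sends $L$ or $H$ to a new
receiver, who buys or not. As in \cite{ae}, a high state is always reported as
$H$. A policy $\sigma$ specifies the \emph{lying rate} $u_t$, the probability of
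$H$ in the low state, as a function of the whole past. With probability
$\varepsilon\in(0,1)$ the sender is \emph{honest} and has $u_t\equiv0$.
Otherwise she is \emph{strategic} and maximizes expected sales.

\subsection{Trust Dynamics}

A lie is detected with probability $\gamma\in(0,1]$, whether or not there is a
sale. Period $t$ produces an \emph{entry}, written $I_t=1$, if the sender
discloses a low state ($x_t=1$) or is detected lying ($x_t=0$). Otherwise
$I_t=0$. The score is that of \cite{ae}, started from a clean record:
\begin{equation}\label{eq:score}
r_{t+1}=r_t+\rho I_t(x_t-r_t),\qquad r_0=1,
\end{equation}
where $\rho\in(0,1)$. We call $1/\rho$ the memory. The score equals $1$ until
the first detected lie and is below $1$ ever after.

\subsection{Information and Displays}

Receiver $t$ sees the current signal and a label $z_t$, and nothing else. Under
the \emph{exact display}, $z_t=r_t$.

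The \emph{graded display} has two parameters, an integer $m\ge2$ and
$\eta\in(0,1)$. Put $a_j=j/m$, $B_j=[a_j,a_{j+1})$ for $j<m$, and $B_m=\{1\}$.
If $r_t\in B_j$, the label is $j$ with probability $1-\eta$, and is uniform on
$\{0,\dots,j\}$ otherwise. This draw is independent of everything else and is
made after the sender reports.

The relationship continues after each period with probability
$\delta\in(0,1)$. Hence $(1-\delta)\delta^t$ is both the sender's weight on
period $t$ and a receiver's prior probability of arriving then. For a bounded
process $Y_t$ write
\[
\Eb^\sigma[Y]:=(1-\delta)\sum_{t\ge0}\delta^t\,\E^\sigma[Y_t],
\]
and let $\Eb$ denote the average of these over the sender's types.

\subsection{Receiver Beliefs and Equilibrium}

Each receiver has a tolerance $M\in(0,\infty)$, the ratio of his gain from
buying a good unit to his loss from buying a bad one. Tolerances are i.i.d.\
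with an arbitrary distribution. No one buys after $L$. If the lying rate is
believed to be $u$, the share who buy after $H$ lies between
\[
Q^-(u):=\Prob\bigl(pM>(1-p)u\bigr)\quad\text{and}\quad
Q^+(u):=\Prob\bigl(pM\ge(1-p)u\bigr).
\]
The value of committing to the rate $u$, and the \emph{commitment value}, are
\begin{equation}\label{eq:V}
V(u):=\bigl(p+(1-p)u\bigr)Q^+(u),\qquad V^*:=\max_{u\in[0,1]}V(u).
\end{equation}
With identical receivers $V^*=\min\{1,p(1+M)\}$, the value of \cite{kg}.

Label $z$ has probability $P_z:=\Eb[\one\{z_t=z\}]$. If $P_z>0$, Bayes' rule
gives the lying rate $\bar u_z:=\Eb[u_t\one\{z_t=z\}]/P_z$. An
\emph{equilibrium} is a policy $\sigma$ and purchase shares $q_z\in[0,1]$ such
that $Q^-(\bar u_z)\le q_z\le Q^+(\bar u_z)$ whenever $P_z>0$, and $\sigma$
maximizes
\[
\J:=\Eb^\sigma\bigl[(p+(1-p)u_t)\,q_{z_t}\bigr].
\]
We impose no refinement. In particular, $\sigma$ need not be stationary and $q$
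need not be monotone.

\section{Analysis Under Bayesian Receivers}\label{sec:analysis}

\subsection{Accounting and the Exact Display}

Define
\[
\beta:=(1-p)\gamma,\quad D(r):=1-(1-\gamma)r,\quad \nu(r):=1-(1-p\gamma)r,\quad
\hat u(r):=\frac{1-r}{D(r)}.
\]
The constant lying rate $\hat u(r)$ produces entries with mean $r$, and it is
the rate that the de-biasing receivers of \cite{ae} infer from the score $r$. It
falls from $1$ to $0$, with $|\hat u'|=\gamma/D^2\le1/\gamma$.

Given the history $\mathcal F_t$, an entry $1$ has probability $(1-p)(1-u_t)$
and an entry $0$ has probability $\beta u_t$. Hence, for $a\in[0,1]$,
\begin{align}
\E[I_tD(x_t)\mid\mathcal F_t]&=\beta,\qquad
\E[I_t\nu(x_t)\mid\mathcal F_t]=\beta\bigl(p+(1-p)u_t\bigr),\label{eq:acc1}\\
\E[I_t(x_t-a)\mid\mathcal F_t]&=(1-p)D(a)\bigl(\hat u(a)-u_t\bigr).\label{eq:acc2}
\end{align}
Thus $D(x)$ measures the time that an entry $x$ takes, and $\nu(x)$ measures the
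high signals sent meanwhile. Summation by parts shows that
\begin{equation}\label{eq:abel}
\sum_{t<T}\E^\sigma[Y_t]\le C\ \text{ for all }T
\quad\Longrightarrow\quad \Eb^\sigma[Y]\le(1-\delta)C .
\end{equation}
For example, at most one entry $0$ is made at the score $1$, so every policy
satisfies
\begin{equation}\label{eq:clean}
\Eb^\sigma[u_t\one\{r_t=1\}]\le(1-\delta)/\beta .
\end{equation}

The first result is a benchmark. Its proof adapts the argument of Fudenberg,
Kreps and Maskin \cite{fkm}.

\begin{proposition}[Exact display]\label{prop:exact}
Under the exact display, for every $\rho$ and every tolerance distribution,
every equilibrium has $\J\le\max\{V(0),V(1)\}+(1-\delta)/\beta$.
\end{proposition}

\begin{proof}
Given $q$, the sender faces a discounted decision problem on the countable set
of reachable scores. The equilibrium policy almost surely attains the maximum in
its Bellman equation, whose maximand is affine in $u$. At a score $r$ reached
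with positive probability, set $\sigma'(r)=0$ if
$\Prob^\sigma(r_t=r,\,u_t<1)>0$ for some $t$, and $\sigma'(r)=1$ otherwise. The
stationary policy $\sigma'$ visits only these scores and attains the same
maximum at each, so it earns $\J$.

Where $\sigma'(r)=0$, it earns at most $p=V(0)$. Where $\sigma'(r)=1$ and $r<1$,
we have $\bar u_r=1$, because the honest type never leaves the score $1$; there
it earns at most $V(1)$. The remaining periods have weight at most
$(1-\delta)/\beta$ by \eqref{eq:clean}.
\end{proof}

\subsection{Near-Optimal Play Is Calibrated}\label{sec:calib}

This subsection is deterministic, and its index counts entries rather than
periods. A sequence $x_0,x_1,\dots\in\{0,1\}$ generates the scores $r_0=1$ and
$r_{n+1}=r_n+\rho(x_n-r_n)$. A \emph{demand} is a function $w\ge0$ that takes a
constant value $w_j$ on each $B_j$. The \emph{shortfall} of entry $n$ is
\[
e_n:=D(x_n)-\nu(x_n)\,w(r_n).
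\]
By \eqref{eq:acc1}, it measures sales against a target of one per period. We
call $w$ \emph{admissible} if no sequence beats this target, that is, if
$\limsup_N\frac1N\sum_{n<N}e_n\ge0$ for every sequence. In the application, $w$
is the equilibrium demand divided by the equilibrium payoff.

\begin{theorem}[Calibration from incentives]\label{thm:calib}
There is $c=c(p,\gamma)>0$ such that, if $m\ge2$ and $\rho\le c/m^3$, there are
positive constants $A,A'$, depending only on $p,\gamma,m,\rho$, with the
following property. For every admissible demand, every sequence, every $N$ and
every $1\le j\le m-1$,
\begin{equation}\label{eq:calib}
\sum_{n<N}\one\{r_n\in B_j\}\,(a_{j-1}-x_n)\;\le\;A\sum_{n<N}e_n+A' .
\end{equation}
\end{theorem}

\begin{remark}[Why incentives are needed]\label{rem:why}
A sender who lies when $r\ge a_j$ and is honest otherwise makes only entries $0$
at grade $j$. So grades are not calibrated for arbitrary behavior. Smoothing the
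grades would restore calibration up to an error proportional to $\rho N$, which
the honest type absorbs only if $\rho$ is small relative to $\varepsilon$. The
point of \eqref{eq:calib} is that it has no error term proportional to $N$.
\end{remark}

We prove the theorem through three lemmas. Fix an admissible $w$ and assume
$\rho<1/m$. For $1\le j\le m-1$, the \emph{holding rule} for grade $j$ enters
$0$ if $(1-\rho)r\ge a_j$, and enters $1$ otherwise. It maps $[a_j,a_j+\rho]$
into itself. Outside this interval it moves the score toward the interval, by
steps of size between $\rho/m$ and $\rho$. It therefore reaches the interval
within $m/\rho+1$ entries from any score.

Let $\bar w:=D/\nu$ and $K(r):=\int_0^r\beta/\nu$. Then
$\bar w'=\beta/\nu^2\ge\beta$, $\bar w(1)=1/p$, and $0<K'\le1/p$. Since
$D(x)\nu(r)-\nu(x)D(r)=\beta(x-r)$,
\begin{equation}\label{eq:identity}
D(x)-\nu(x)\bar w(r)=K'(r)\,(x-r).
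\end{equation}
This is a form of the identity of \cite{ae}, for the demand $\bar w$ that makes
all operating levels equally good. Define the \emph{reduced shortfall}
\[
\hat e_n:=e_n-\frac{K(r_{n+1})-K(r_n)}{\rho},
\]
and write $\langle r\rangle:=r-a_j$ for $r\in B_j$.

\begin{lemma}[Unused credibility is costly]\label{lem:envelope}
We have $w_0\le1$, $w_m\le1/p$, and $w_j\le\bar w(a_j+\rho)$ for $j<m$. With
$\kappa:=p\gamma\beta$, there is $\Lambda=\Lambda(p,\gamma)\ge1$ such that
\begin{equation}\label{eq:reduced}
\hat e_n\ge\kappa\bigl(\langle r_n\rangle-\Lambda\rho\bigr)
\qquad\text{whenever }r_n<1 .
\end{equation}
\end{lemma}

\begin{proof}
The constant sequences $0$ and $1$ give $w_0\le1=\bar w(0)$ and $w_m\le1/p$. For
$1\le j<m$, apply the holding rule. Eventually $e_n$ is a fixed affine function
of $x_n$, and $\sum_{n<N}(x_n-r_n)=(r_N-r_0)/\rho$ is bounded. So the average of
$e_n$ differs by $o(1)$ from the average of $\nu(r_n)(\bar w(r_n)-w_j)$. Since
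eventually $r_n\le a_j+\rho$, admissibility forces $w_j\le\bar w(a_j+\rho)$.

For $r_n\in B_j$ with $j<m$, \eqref{eq:identity} and Taylor's theorem give
\begin{align*}
\hat e_n&\ge\nu(x_n)\bigl(\bar w(r_n)-w_j\bigr)-\tfrac\rho2\max|K''|\\
&\ge\nu(x_n)\bigl(\beta(r_n-a_j)-\rho\max\bar w'\bigr)-\tfrac\rho2\max|K''| .
\end{align*}
As $p\gamma\le\nu\le1$, this proves \eqref{eq:reduced}.
\end{proof}

From now on assume $\Lambda\rho\le1/(16m^2)$. Then
\begin{equation}\label{eq:far}
\langle r_n\rangle\ge\frac1{4m}\quad\Longrightarrow\quad
\hat e_n\ge\frac{\kappa}{8m}.
\end{equation}
Cut $[0,1)$ at the midpoints of the grades into \emph{basins}
\[
W_j:=\Bigl[a_j-\frac1{2m},\,a_j+\frac1{2m}\Bigr)\cap[0,1),\qquad j=0,\dots,m .
\]
By \eqref{eq:reduced}, the reduced shortfall in $W_j$ can be negative only in
the \emph{core} $[a_j,a_j+\Lambda\rho)$. The basin $W_m$ has no core. Although
each entry in the core may gain $O(\rho)$, these gains cannot accumulate.

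\begin{lemma}[Bounded gain within a basin]\label{lem:gain}
There is $C=C(p,\gamma)>0$ such that $\sum_{n_1\le n<n_2}\hat e_n\ge-Cm$
whenever $r_{n_1},\dots,r_{n_2-1}$ lie in one basin $W_j$.
\end{lemma}

\begin{proof}
By dropping nonnegative terms at both ends, we may assume that $j<m$ and that
$r_{n_1}$ and $r_{n_2-1}$ lie in the core. Then
$|r_{n_2}-r_{n_1}|\le(\Lambda+1)\rho$. So the sum differs by at most
$(\Lambda+1)/p$ from $S:=\sum_{n_1\le n<n_2}e_n$.

If $j=0$, then $e_n\ge D(x_n)-\nu(x_n)\ge0$, so $S\ge0$. If $j\ge1$ and
$w_j<w_{j-1}$, then $w_j\le\bar w(a_{j-1}+\rho)$. The computation in
Lemma~\ref{lem:envelope}, with $a_{j-1}$ in place of $a_j$, then gives
$\hat e_n\ge0$ in the core as well.

There remains the case $j\ge1$ and $w_{j-1}\le w_j$. Let
$Z:=[r_{n_1},r_{n_1}+\rho]$. Build a new sequence as follows. Steer the score
into $Z$, by entering $1$ below $Z$ and $0$ above it; no step can jump over $Z$.
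Then replay $x_{n_1},\dots,x_{n_2-1}$, steer back into $Z$, and repeat forever.

During a replay the score exceeds the original one by an amount in $[0,\rho]$.
It therefore stays in $B_{j-1}\cup B_j$, where $w$ is nondecreasing, and the
shortfall of the replay is at most $S$. The replay ends within
$(\Lambda+2)\rho$ of $r_{n_1}$. Since $1/m\le r_{n_1}\le1-1/(2m)$, each steering
step has size at least $\rho/(2m)$. Steering back thus takes at most
$2m(\Lambda+3)$ entries, each with shortfall at most $1$. The rounds have
bounded length, so admissibility requires $S+2m(\Lambda+3)\ge0$.
\end{proof}

Now set
\[
c:=\min\Bigl\{\frac1{16\Lambda},\ \frac{\kappa}{64(C+1)}\Bigr\}
\]
and let $\rho\le c/m^3$, which implies the earlier conditions on $\rho$. Fix a
sequence and $N$. A \emph{visit} is a maximal run of consecutive indices $n<N$
whose scores lie in the same basin.

\begin{lemma}[No visit gains]\label{lem:visit}
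The total reduced shortfall of every visit is nonnegative.
\end{lemma}

\begin{proof}
This is clear for a visit that avoids the core. That includes the first visit,
which starts at $1-\rho\in W_m$. Any later visit starts within $\rho$ of the
midpoint of a grade. If it reaches the core, its first
$\lfloor1/(4m\rho)\rfloor\ge1/(8m\rho)$ scores lie within $1/(4m)$ of that
midpoint. Apply \eqref{eq:far} to these entries and Lemma~\ref{lem:gain} to the
rest. The total is at least $\kappa/(64m^2\rho)-Cm\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:calib}]
Let $R$ be the sum of $\hat e_n$ over the $n<N$ with $r_n<1$. At the score $1$,
entries $1$ have $e_n\ge0$, and the only possible entry $0$ has $e_n\ge-1/p$.
Since $K$ varies by at most $1/p$,
\begin{equation}\label{eq:R}
R\le\sum_{n<N}e_n+\frac1p+\frac1{p\rho}.
\end{equation}
Let $N_j$ count the $n<N$ with $r_n\in B_j$, and let $U_j$ count those with
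$r_n\in W_j$ and $r_n<a_j$. By Lemma~\ref{lem:visit}, $R$ is at least the
reduced shortfall incurred in $W_j$. So \eqref{eq:reduced} and \eqref{eq:far}
give
\begin{equation}\label{eq:U}
R\ge\frac{\kappa}{8m}U_j-\kappa\Lambda\rho N_j .
\end{equation}

Say that entry $n$ \emph{crosses} if exactly one of $r_n,r_{n+1}$ is below
$a_j$. That score lies in $W_j$, so at most $2U_j+1$ entries $n<N$ cross. Let
$\Phi(r):=\min\{\max\{r,a_j\},a_{j+1}\}$. We claim that
\[
\Phi(r_{n+1})-\Phi(r_n)\le\rho\,(x_n-r_n)\one\{r_n\in B_j\}
+\rho\,\one\{n\text{ crosses}\}.
\]
For an upward crossing, the left side is at most $\rho$. For a downward
crossing, it is nonpositive and the right side is $\rho(1-r_n)$. Without a
crossing, it is at most $r_{n+1}-r_n$ if $r_n\in B_j$, and at most $0$
otherwise. This proves the claim.

Summing gives $\sum_{n<N}\one\{r_n\in B_j\}(r_n-x_n)\le2U_j+1+1/\rho$. On $B_j$
we have $r_n\ge a_{j-1}+1/m$. Hence, by \eqref{eq:U},
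\[
\sum_{n<N}\one\{r_n\in B_j\}(a_{j-1}-x_n)
\le\frac{16m}{\kappa}R+\Bigl(16m\Lambda\rho-\frac1m\Bigr)N_j+1+\frac1\rho .
\]
The coefficient of $N_j$ is nonpositive, and \eqref{eq:R} finishes the proof.
\end{proof}

\subsection{Commitment in Every Equilibrium}

We can now prove the main result. Let $c=c(p,\gamma)$ be as in
Theorem~\ref{thm:calib}.

\begin{theorem}[Graded scores replace commitment]\label{thm:main}
Consider the graded display with $m\ge2/\gamma$, $\eta\in(0,1)$ and
$\rho\le c/m^3$, and put $\ell:=\eta+4/(\gamma m)$. For every
$\varepsilon\in(0,1)$ and every tolerance distribution there is $\delta_0<1$
such that, for $\delta>\delta_0$, every equilibrium has the following
properties.
\begin{enumerate}
\item[(i)] \emph{Payoff.} $V^*-\ell\le\J\le V^*/(1-\varepsilon)$.
\item[(ii)] \emph{Beliefs.} $\bar u_j<\hat u(a_{j-1})$ for $j=1,\dots,m$.
\item[(iii)] \emph{Behavior.}
$\sum_{j}P_j\bigl(V^*-V(\bar u_j)\bigr)\le\ell+\varepsilon$.
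\item[(iv)] \emph{Permanence.} After every history, the sender's optimal
continuation payoff is at least $V(u)-\ell$ for every $u\in[2/(\gamma m),1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take any sequence of equilibria $(\sigma^k,q^k)$ with $\delta_k\to1$ and payoffs
$\J_k$. It suffices to prove (i)--(iv) for all large $k$ along a subsequence.
Let $\Pi_{ji}$ be the probability of label $i$ when the score is in $B_j$, and
let $d^k(r):=\sum_i\Pi_{ji}q^k_i$ for $r\in B_j$. Passing to a subsequence,
assume $d^k\to d$ and $\J_k\to J$.

\emph{Step 1: there is trade.} Label $m$ appears only at the score $1$, and
$P_m\ge\varepsilon(1-\eta)$. So $\bar u_m\to0$ by \eqref{eq:clean}. Since
tolerances are positive, $q^k_m\to1$. The sender can remain honest forever, so
\begin{equation}\label{eq:trade}
J\ge p(1-\eta)>0 .
\end{equation}

\emph{Step 2: the demand $w:=d/J$ is admissible.} Put
$Y_t:=I_t\bigl(D(x_t)-\nu(x_t)w(r_t)\bigr)$. By \eqref{eq:acc1}, every policy
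satisfies
\begin{equation}\label{eq:Y}
\Eb^\sigma[Y]=\beta\Bigl(1-\frac1J\,\Eb^\sigma\bigl[(p+(1-p)u_t)\,d(r_t)\bigr]\Bigr).
\end{equation}
Suppose $w$ is not admissible. Then some sequence $(x_n)$ has
$\sum_{n<N}e_n\le C'-\zeta N$ for all $N$, with $\zeta>0$. The sender produces
exactly these entries by choosing $u_t=1-x_n$ when $n$ entries have been made.
Each period yields an entry with probability at least $\beta$, so
\eqref{eq:abel} gives $\Eb^\sigma[Y]\le-\zeta\beta+(1-\delta_k)C'$. By
\eqref{eq:Y} and $d^k\to d$, this policy earns at least $J(1+\zeta)-o(1)$
against $q^k$. This contradicts $\J_k\to J>0$.

\emph{Step 3: beliefs.} By \eqref{eq:Y}, $\Eb^{\sigma^k}[Y]\to0$. Apply
Theorem~\ref{thm:calib} to the entries made before period $T$, along each
realized history. With \eqref{eq:abel} and \eqref{eq:acc2}, it gives
\begin{equation}\label{eq:bins}
\Eb^{\sigma^k}\bigl[\one\{r_t\in B_j\}\bigl(\hat u(a_{j-1})-u_t\bigr)\bigr]\ge-o(1)
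\end{equation}
for $1\le j\le m-1$. The same holds for $j=m$ by \eqref{eq:clean}. A label
$i\ge1$ arises only from grades $j\ge i$, and for these
$\hat u(a_{i-1})\ge\hat u(a_{j-1})$. Sum \eqref{eq:bins} with weights
$(1-\varepsilon)\Pi_{ji}$ and add the contribution of the honest type:
\begin{equation}\label{eq:labels}
P_i\bigl(\hat u(a_{i-1})-\bar u_i\bigr)\ge
\frac{\varepsilon\eta}{m+1}\,\hat u(a_{i-1})-o(1).
\end{equation}
The right side is positive for large $k$, which proves (ii).

\emph{Step 4: lower bounds.} Let $u\ge2/(\gamma m)$ and let $r^*$ solve
$\hat u(r^*)=u$. Since $\hat u(a_{m-2})\le2/(\gamma m)$, we have
$r^*\le a_{m-2}$. So $j:=\lceil mr^*\rceil+1$ lies in $\{1,\dots,m-1\}$. By
(ii), $\bar u_j<\hat u(a_{j-1})\le u$, and therefore
$q_j^k\ge Q^-(\bar u_j)\ge Q^+(u)$.

From any score, let the sender produce the entries of the holding rule for grade
$j$. After a bounded expected time the score stays in $B_j$. The partial sums of
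$I_t(x_t-r_t)$ are bounded, so those of $I_t(x_t-a_{j+1})$ are bounded above. By
\eqref{eq:acc2} and \eqref{eq:abel}, her average lying rate is at least
$\hat u(a_{j+1})-O(1-\delta_k)$. Also $\hat u(a_{j+1})\ge u-3/(\gamma m)$,
because $a_{j+1}<r^*+3/m$. She therefore earns at least
\[
(1-\eta)\,Q^+(u)\Bigl(p+(1-p)u-\frac3{\gamma m}\Bigr)-O(1-\delta_k),
\]
uniformly in $u$ and in the starting score. This proves (iv), and gives
$\J_k\ge V(u)-\ell$ for these $u$. If instead $u<2/(\gamma m)$, then
$V(u)\le p+2/(\gamma m)$, and $\J_k\ge V(u)-\ell$ for large $k$ by
\eqref{eq:trade}.

\emph{Step 5: upper bound.} The strategic type's sales are part of total sales,
so
\[
(1-\varepsilon)\J_k\le\sum_jP_j\bigl(p+(1-p)\bar u_j\bigr)q^k_j
\le\sum_jP_jV(\bar u_j)\le V^* .
\]
Together with Step 4 and $\J_k\le1$, this proves (i) and (iii).
\end{proof}

Each feature of the display has one role. The clean record guarantees some
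trade, so the sender is not indifferent among policies. Rounding makes it costly
for her to cross grade boundaries, which keeps her own behavior calibrated.
Understatement makes the grades that she does not use credible as well.

Part (ii) derives the de-biasing rule of \cite{ae} from equilibrium, as a bound
that holds up to one grade. If $V$ has a unique maximizer, then by (iii) and
upper semicontinuity the lying rate conditional on the label converges in
probability to that maximizer as $\ell+\varepsilon\to0$.

\begin{remark}[When the score is worth managing]
For the Lomax tolerances used in \cite{ae}, $V$ is monotone, so
$V^*=\max\{V(0),V(1)\}$. That is why managing the score is worthless against
their de-biasing receivers. For identical receivers with $p(1+M)<1$, on the
other hand, $V^*=(1+M)\max\{V(0),V(1)\}$.
\end{remark}

With only the honest type, understatement cannot be dropped. If $\eta=0$,
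$Q^-(1)<p$ and $\delta$ is large, permanent honesty is an equilibrium, supported
by the belief that a sender with any lower grade always lies. A richer prior
makes understatement unnecessary.

\begin{corollary}[Plain rounding]\label{cor:plain}
Let $\eta=0$ and $m\ge2/\gamma$. Replace the honest type by one who lies at a
constant rate drawn from a distribution $\Gamma$ with full support on $[0,1]$
and an atom at $0$. There is $\rho_0=\rho_0(p,\gamma,m,\Gamma)>0$, independent
of $\varepsilon$, such that the conclusion of Theorem~\ref{thm:main} holds for
$\rho\le\rho_0$.
\end{corollary}

\begin{proof}
Step 1 goes through, since $P_m\ge\varepsilon\Gamma(\{0\})$ and \eqref{eq:clean}
holds for every type. It also gives (ii) for $j=m$. The only other change is in
\eqref{eq:labels}, where for $1\le i<m$ the first term on the right becomes
$\varepsilon$ times
\[
H_i:=\int\bigl(\hat u(a_{i-1})-u\bigr)\,\Eb^{u}[\one\{r_t\in B_i\}]\,d\Gamma(u).
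\]
Type $u$ makes i.i.d.\ entries with mean $r^*(u):=\hat u^{-1}(u)$, so
$\limsup_{\delta\to1}\Eb^u[(r_t-r^*(u))^2]\le\rho$. Types with
$r^*(u)\in\{a_i,a_{i+1}\}$ contribute nonnegatively to $H_i$. By Chebyshev's
inequality and Fatou's lemma,
\[
\liminf_{\rho\to0}\,\liminf_{\delta\to1}H_i\ge
\int_{a_i<r^*(u)<a_{i+1}}\bigl(\hat u(a_{i-1})-u\bigr)\,d\Gamma(u)>0 .
\]
Since $H_i$ does not involve $\varepsilon$, the claim follows.
\end{proof}

\section{General Persuasion Problems}\label{sec:general}

The authors of \cite{ae} name continuous quality as their next step. We treat
its equilibrium version together with general finite-action problems. Here the
platform keeps several scores and uses them to certify individual claims.

\subsection{Claims, Tests, and Pivotal Updating}

States $s_t$ are i.i.d.\ on an arbitrary probability space, and the sender makes
a claim $\theta_t$ from a finite set $\Theta$. Each claim $\theta$ comes with
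$d$ \emph{tests} $g_{\theta,1},\dots,g_{\theta,d}$, which are measurable
functions of the state with values in $[-1,1]$. A \emph{rule} is a randomized
map from states to claims, used independently in each period. Its \emph{margin}
is
\[
\min_{\theta,i}\ \E\bigl[\one\{\theta_t=\theta\}\,g_{\theta,i}(s_t)\bigr].
\]
We make two assumptions.
\begin{enumerate}
\item[(A1)] The honest type follows a rule with margin $b>0$.
\item[(A2)] After claim $\theta$ in state $s$, the platform receives feedback
$y_1,\dots,y_d$ from a finite subset of $[-1,1]$. Its law depends only on
$(s,\theta)$, and $y_i$ has mean $g_{\theta,i}(s)$.
\end{enumerate}
Assumption (A2) allows censoring at known rates. Suppose the state is verified
with probability $\gamma(s,\theta)\ge\gamma_0>0$. The platform can record
$\gamma_0g_{\theta,i}(s)/\gamma(s,\theta)$ upon verification and $0$ otherwise,
and round the result to $\pm1$ at random without bias. This multiplies the tests
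by $\gamma_0$, which changes only the value of $b$.

The platform keeps a score $r^{\theta,i}\in[-1,1]$ for each test, starting at
$1$. Put
\[
h:=\sqrt\rho\,\log(1/\rho),\qquad f(r):=\min\bigl\{1,\max\{\rho,\,r/h\}\bigr\}.
\]
After claim $\theta$ is made, each of its tests passes independently with
probability $f(r^{\theta,i})$. The claim is \emph{certified} if all pass. The
receiver sees only the claim and whether it is certified. The score
$r^{\theta,i}$ is replaced by $(1-\rho)r^{\theta,i}+\rho y_i$ if $\theta$ was
claimed and all its \emph{other} tests passed, and is unchanged otherwise. Types,
dates and equilibrium are as in Section~\ref{sec:model}.

\begin{lemma}[Certification cannot be gamed]\label{lem:cert}
For every policy $\sigma$ and all $\theta,i$,
\[
\Eb^\sigma\bigl[\one\{\theta_t=\theta,\ \text{certified}\}\,g_{\theta,i}(s_t)\bigr]
\ge-\rho-\frac{2\rho}{h}-\frac{2(1-\delta)}{\rho}.
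\]
\end{lemma}

\begin{proof}
Let $r_t$ be this score, $y_t$ its feedback, and $I_t$ the indicator that it is
updated in period $t$. Let $\Psi'=f$. Since $f$ is $(1/h)$-Lipschitz and
$rf(r)\ge-\rho$,
\[
\Psi(r_{t+1})-\Psi(r_t)\le\rho I_tf(r_t)(y_t-r_t)+\frac{2\rho^2}{h}
\le\rho\Bigl(I_tf(r_t)y_t+\rho+\frac{2\rho}h\Bigr).
\]
The function $\Psi$ varies by at most $2$, so \eqref{eq:abel} gives the stated
lower bound for $\Eb^\sigma[I_tf(r_t)y_t]$. The claim $\theta$ is made and
certified exactly when $I_t=1$ and test $i$ passes. Given the past, the state,
the claim $\theta$ and $I_t$, test $i$ passes with probability $f(r_t)$, and
$y_t$ has mean $g_{\theta,i}(s_t)$. The two expectations are therefore equal.
\end{proof}

\begin{lemma}[Sound claims are certified]\label{lem:pass}
If $\rho$ is small enough, depending only on $d$ and $|\Theta|$, then under any
rule with margin at least $2h$ the discounted probability of an uncertified
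claim is at most $\rho$.
\end{lemma}

\begin{proof}
Fix $\theta$ and $i$. Given the claim and the past, whether an update occurs is
independent of the current feedback. So the successive inputs to
$r^{\theta,i}$ are i.i.d.\ with mean at least $2h$. The value $R_n$ after $n$
updates has mean at least $2h$, and the squared weights of its inputs sum to at
most $\rho$. Hoeffding's inequality gives $\Prob(R_n<h)\le e^{-h^2/(2\rho)}$.

Each use of $\theta$ updates this score with probability at least
$\rho^{d-1}$. Given the history through the $n$th update, the expected number of
uses up to the next update is therefore at most $\rho^{1-d}$, and they occur at
dates $t\ge n$. Sum over $n$ with weights $(1-\delta)\delta^n$, and then over
$\theta$ and $i$. The discounted probability that some score of the current
claim is below $h$ is at most
$|\Theta|\,d\,\rho^{1-d}e^{-\frac12\log^2(1/\rho)}$, which is at most $\rho$ for
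small $\rho$. In all other periods the claim is certified.
\end{proof}

\begin{remark}[Why updating is pivotal]
Lemma~\ref{lem:cert} fails if all scores of a claim are updated whenever it is
made. Let three states have test vectors $(1,-1)$, $(-\frac12,1)$ and $(-1,-1)$,
with exact feedback. Let the sender make the claim in only one of these states
at a time, cycling through them in blocks of $\lceil10/\rho\rceil$ uses. The
scores nearly trace the triangle with these vertices. They cross the positive
quadrant only on the way to $(-\frac12,1)$. The claim is then certified a
nonvanishing fraction of the time, and almost always in the state whose first
test is $-\frac12$.
\end{remark}

\subsection{The Persuasion Value in Every Equilibrium}

We apply the construction to two classes of problems. In each, the sender's
payoff lies in $[0,1]$ and may depend on the state. Now $V^*$ denotes her
Bayesian persuasion value, the supremum of her payoff over all signals, with
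ties broken in her favor.

\paragraph{Finitely many actions.} The receiver has payoff $U(s,a)\in[0,1]$ from
one of at least two actions. Claims are recommendations $a$, and their tests are
$U(\cdot,a)-U(\cdot,a')$ for $a'\ne a$. Put $\omega:=0$. Assumption (A1) says
that the honest type uses every recommendation and that each is strictly worth
following. Recommending the receiver's best action has this property if each
action is uniquely best with positive probability.

\paragraph{Continuous quality.} The state has a positive density on $[0,1]$. The
sender earns $v(s,\mu)$, where $v$ is continuous and $\mu$ is the receiver's
posterior mean. Claims are the $m$ intervals $[a_j,a_{j+1}]$, with tests $s-a_j$
and $a_{j+1}-s$. The honest type names the interval containing $s$, so (A1)
holds. Put $\omega:=\sup\{|v(s,\mu)-v(s,\mu')|:|\mu-\mu'|\le1/m\}$.

\begin{theorem}[General persuasion]\label{thm:general}
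Consider a problem of either class satisfying (A1) and (A2). For every
$\varepsilon\in(0,1)$ there is $\rho_1>0$ such that, for $\rho\le\rho_1$ and
$\delta\ge1-\rho^2$, the strategic sender's payoff in every equilibrium
satisfies
\[
V^*-\omega-\frac{2\sqrt\rho\,\log(1/\rho)}{b}-\rho\;\le\;\J\;\le\;
\frac{V^*}{1-\varepsilon}.
\]
\end{theorem}

\begin{proof}
For small $\rho$ we have $2h\le b$. Apply Lemma~\ref{lem:pass} to the honest
type and Lemma~\ref{lem:cert} to the strategic type:
\[
\Eb\bigl[\one\{\theta_t=\theta,\ \text{certified}\}\,g_{\theta,i}(s_t)\bigr]
\ge\varepsilon(b-\rho)-3\rho-2\rho/h .
\]
Since $\rho/h\to0$, this is positive for small $\rho$. So the posterior after a
certified claim satisfies all of its tests strictly. In the first class, the
receiver follows every certified recommendation. In the second, his posterior
mean lies in the certified interval.

Now fix any signal, and consider the rule that reports the action it induces, or
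the interval containing its posterior mean. This rule has nonnegative margin. If
its claims were always certified, it would earn at least the value of the signal
minus $\omega$. Mix it with the honest rule, putting weight $2h/b$ on the
latter. The mixture has margin at least $2h$, so Lemma~\ref{lem:pass} applies.
Mixing costs at most $2h/b$, and uncertified periods cost at most $\rho$. Since
the sender can deviate to the mixture, the lower bound follows.

Finally, under $\Eb$ the state has its prior distribution, and the receiver's
observation is a signal to which he responds optimally. The sender's payoff
averaged over types is thus at most $V^*$. It is at least $(1-\varepsilon)\J$,
because payoffs are nonnegative.
\end{proof}

\section{Conclusion}

Among Bayesian receivers, the value of the censored score of \cite{ae} depends
on how it is displayed. Shown exactly, it offers a patient sender nothing beyond
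the corner commitments. Rounded down and occasionally understated, a slow enough
score gives her nearly her commitment value in every equilibrium, with a memory
that need not grow as honest senders become rare. With unbiased feedback and an
honest type whose claims hold strictly, several scores deliver the same payoff
conclusion for many actions and for continuous quality.

The results have limits. Receivers must see neither the history nor the date,
and the patience required in Theorem~\ref{thm:main} may depend on $\varepsilon$.
We do not claim that the memory $m^3$ is the shortest possible. We also leave
open whether the memory in Theorem~\ref{thm:general} can be made independent of
$\varepsilon$.

\appendix
\section{Existence of Equilibrium}

Equilibria exist in the settings of Theorem~\ref{thm:main},
Corollary~\ref{cor:plain} and Theorem~\ref{thm:general}. In each, the receiver
has finitely many observations and the platform has finitely many histories of
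each length. Payoffs and beliefs depend on a policy only through the discounted
joint law of the state and the receiver's observation. Since states are i.i.d.,
this law depends only on the distribution of the report given the current state
and the platform's history.

For each history, these distributions form a weak$^*$ compact set of bounded
functions of the state. The probability of each history is continuous in them.
By discounting, so is the joint law, viewed as a density with respect to the
prior. The set of attainable laws is therefore compact. It is convex, because
the sender can randomize between policies at date $0$.

Receiver behavior assigns a purchase share, a mixed action or a posterior mean
to each observation, and so ranges over a compact convex subset of a Euclidean
space. Impose the equilibrium condition at observations of positive probability
and no condition at the others. This defines a correspondence with closed graph
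and nonempty convex values. The sender's payoff is jointly continuous and is
linear in the law, so her best-response correspondence has the same properties.
The Kakutani--Fan--Glicksberg theorem gives a fixed point, which is an
equilibrium.

\end{document}
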